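# Using Two Imputations to Prove the Jiang–Ding Bounds for a Monotone Binary Outcome with Missing Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveys often record why an outcome is missing. Jiang and Ding used this information to derive sharp bounds on the prevalence of a binary outcome among the survivors at a given time. They assumed that the outcome never decreases and that, at the time of interest, one type of nonresponse is unrelated to the outcome. We give a short, self-contained proof of their theorem, allowing for deaths and for any finite number of earlier and later time points. The four terms in their bounds turn out to be the means of two familiar imputations, last observation carried forward and next observation carried backward, in two groups of survivors. The bounds hold because the true outcome lies between the imputations. They are sharp because a coin toss between the imputations attains every value they allow. The same construction gives all testable conditions for the two assumptions.

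*Keywords:* Longitudinal data, monotonicity, partial identification, sharp bound, testable condition.

## 1. An introduction to missing types and sharp bounds

Nonresponse is a basic obstacle to estimating the prevalence of a disease. If the data are not missing at random in the sense of Rubin (1976), the observed distribution usually determines only a range for the prevalence. Worst-case analysis finds this range by setting all missing outcomes to 0 and then to 1 (Cochran, 1953; Manski, 2003).

Unfortunately, the worst-case range can be wide, and several kinds of assumptions have been used to shorten it. Manski (1990; 2003, Chapter 2) intersected bounds across the levels of an instrumental variable. Manski (1997) bounded a monotone response function by the smallest and largest monotone functions that agree with the data. Arpino, De Cao and Peracchi (2014) used the irreversibility of HIV infection to borrow information across survey waves, and combined this with instrumental variables.

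Jiang and Ding (2018) added the recorded reasons for nonresponse. Their main identification result, Theorem 2 of their paper, gives sharp bounds for a monotone binary outcome when one missing type is unrelated to the outcome. The lower bound is a maximum of two terms and the upper bound is a minimum of two terms, each involving a sum over response histories. They explain the result through the attainable range of the prevalence among the informative nonrespondents. Establishing sharpness requires a joint distribution of all outcomes at all times that is monotone, reproduces the observed distribution, and satisfies the assumption on the missing types.

We prove their theorem by completing each unit's record in two ways. Both completions are monotone and agree with the record, so any random choice between them meets the first two requirements. The third becomes one linear equation in one unknown for each of two groups. The proof needs no induction on the number of time points, no specification of probabilities history by history, and no cases according to which terms attain the maximum and minimum. One construction gives both endpoints and all values between them, and no earlier result is invoked.

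The ingredients are known. The two completions are the monotone envelopes of Manski (1997), applied over time, and they express unit by unit the information used by Arpino, De Cao and Peracchi (2014). The two groups play the role of the levels of an instrument. Mixing extreme completions is a standard way to fill an identified interval; see Beresteanu, Molchanov and Molinari (2012) for the general theory. Our contribution is to reduce the Jiang–Ding theorem to these ingredients. The only other proof we know of is in the online supplement of Jiang and Ding (2018). We did not have access to it, so our claim of simplicity rests on the features listed above and not on a line-by-line comparison.

## 2. Missing types at the time point of interest

### 2.1. Notation

We follow the notation of Jiang and Ding (2018). Data are collected at times $s=t-I,\ldots,t+J$, where $I,J\ge 0$. The indicator $S_s$ equals 1 if the unit is alive at time $s$ and 0 otherwise, and death is permanent. A living unit has an outcome $Y_s\in\{0,1\}$ and a response type $R_s\in\{1,0,-1\}$. The value $R_s=1$ means that $Y_s$ is observed, and $0$ and $-1$ label two types of nonresponse. After death, $Y_s=R_s=*$.

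The *full data* consist of all the $(S_s,R_s,Y_s)$. The *observed data* consist of all the $(S_s,R_s)$ and those $Y_s$ with $R_s=1$. Everything below may be read within a stratum of covariates. The parameter is

$$
\pi_t=\operatorname{pr}(Y_t=1\mid S_t=1).
$$

For the formulas to be defined, we suppose throughout that

$$
\operatorname{pr}(S_t=1)>0,\qquad 0<\rho<1,\quad\text{where }\rho=\operatorname{pr}(R_t=0\mid S_t=1). \tag{2.1}
$$

Section 4 covers $\rho=0$ and $\rho=1$.

### 2.2. Using nonresponse types to form two comparable groups

The first assumption is the partial missing at random assumption of Jiang and Ding (2018). As in their theorem, it is imposed at time $t$ only.

**Assumption 1.** $\operatorname{pr}(Y_t=1\mid R_t=0,S_t=1)=\pi_t$.

Partition the survivors at time $t$ into

$$
G_0=\{R_t=0\},\qquad G_1=\{R_t=1\text{ or }R_t=-1\}.
$$

Because $\pi_t=\rho\,E(Y_t\mid G_0)+(1-\rho)\,E(Y_t\mid G_1)$, Assumption 1 is equivalent to

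$$
E(Y_t\mid G_0)=E(Y_t\mid G_1), \tag{2.2}
$$

and the common value is then $\pi_t$. Pooling the respondents with the informative nonrespondents thus makes the assumption symmetric, and lets one argument serve for both groups.

## 3. Longitudinal data with a monotone outcome

### 3.1. The bounds of Jiang and Ding

The second assumption describes an irreversible condition such as HIV infection.

**Assumption 2.** With probability one, $Y_s$ is nondecreasing in $s$ over the times at which the unit is alive.

For $1\le i\le I$ and $1\le j\le J$, define the events

$$
\begin{aligned}
A_i&=\{Y_{t-i}=1,\ R_{t-i}=1,\ R_s\ne1\text{ for all }t-i<s<t\},\\
B_j&=\{Y_{t+j}=0,\ R_{t+j}=1,\ S_{t+j}=1,\ R_s\ne1\text{ for all }t<s<t+j\}.
\end{aligned}
$$

The bounds involve four functions of the observed distribution:

$$
\begin{aligned}
\ell_0&=\sum_{i=1}^I\operatorname{pr}(A_i\mid R_t=0,S_t=1),\\
u_0&=1-\sum_{j=1}^J\operatorname{pr}(B_j\mid R_t=0,S_t=1),\\
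\ell_1&=\frac{\operatorname{pr}(Y_t=1,R_t=1\mid S_t=1)+\sum_{i=1}^I\operatorname{pr}(A_i,R_t=-1\mid S_t=1)}{1-\rho},\\
u_1&=\frac{\operatorname{pr}(Y_t=1,R_t=1\mid S_t=1)+\operatorname{pr}(R_t=-1\mid S_t=1)-\sum_{j=1}^J\operatorname{pr}(B_j,R_t=-1\mid S_t=1)}{1-\rho}.
\end{aligned}
$$

**Theorem 1** (Jiang and Ding, 2018, Theorem 2). *Under (2.1) and Assumptions 1 and 2,*

$$
\max\{\ell_0,\ell_1\}\le\pi_t\le\min\{u_0,u_1\}. \tag{3.1}
$$

*The bounds are sharp: every number in this interval is the value of $\pi_t$ under some full-data distribution that satisfies both assumptions and yields the given distribution of the observed data.*

The endpoints in (3.1) are $\widetilde{\mathrm{LB}}{}^{I}_t$ and $\widetilde{\mathrm{UB}}{}^{J}_t$ in their notation. When $I=J=0$, Assumption 2 is vacuous and $[\ell_0,u_0]=[0,1]$. The interval then reduces to $[\ell_1,u_1]$, their sharp bounds for a single time point.

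### 3.2. Using two imputations to interpret the bounds

At each time $s$ at which a unit is alive, define

$$
\begin{aligned}
L_s&=\text{the last outcome observed at or before time }s,\text{ or }0\text{ if there is none},\\
U_s&=\text{the first outcome observed at or after time }s,\text{ or }1\text{ if there is none}.
\end{aligned} \tag{3.2}
$$

After death, put $L_s=U_s=*$. The path $L=(L_s)$ carries observations forward, and the path $U=(U_s)$ carries them backward. Both are functions of the observed data. The proof of Theorem 1, given in Section S1 below, rests on the identities

$$
\ell_g=E(L_t\mid G_g),\qquad u_g=E(U_t\mid G_g)\qquad(g=0,1). \tag{3.3}
$$

Intuitively, each group supplies its own interval $[\ell_g,u_g]$ for the common prevalence, and (3.1) is their intersection. Giving the path $U$ to a random fraction $\lambda_g$ of group $g$, and $L$ to the rest, moves the prevalence of that group across its whole interval. The following artificial example illustrates this.

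**Example 1.** Take $I=J=1$, and write "?" for a missing outcome. Suppose that the observed records at times $(t-1,t,t+1)$ are distributed as follows.

| Group | Record | Proportion within group | $L$ | $U$ |
|---|---|---|---|---|
| $G_0$ | $(1,?,?)$ | 0.2 | $(1,1,1)$ | $(1,1,1)$ |
| $G_0$ | $(?,?,0)$ | 0.4 | $(0,0,0)$ | $(0,0,0)$ |
| $G_0$ | $(0,?,*)$ | 0.4 | $(0,0,*)$ | $(0,1,*)$ |
| $G_1$ | $(1,1,1)$ | 0.1 | $(1,1,1)$ | $(1,1,1)$ |
| $G_1$ | $(0,0,0)$ | 0.6 | $(0,0,0)$ | $(0,0,0)$ |
| $G_1$ | $(0,?,1)$ | 0.3 | $(0,0,1)$ | $(0,1,1)$ |

Averaging the middle coordinates gives $[\ell_0,u_0]=[0.2,0.6]$ and $[\ell_1,u_1]=[0.1,0.4]$, so $0.2\le\pi_t\le0.4$. The fractions $(\lambda_0,\lambda_1)=(0,1/3)$ give prevalence $0.2$ in both groups. The fractions $(1/2,1)$ give prevalence $0.4$ in both.

### 3.3. Testable conditions from the same construction

The construction also shows when a suitable full-data distribution exists at all.

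**Corollary 1.** *A distribution of the observed data satisfying (2.1) is compatible with Assumptions 1 and 2 if and only if*

*(a) with probability one, the observed outcomes of a unit are nondecreasing in time; and*

*(b) $\ell_1\le u_0$ and $\ell_0\le u_1$.*

Jiang and Ding (2018, Section 3.2) obtained four testable inequalities by comparing the endpoints in (3.1). Given (a), the two inequalities $\ell_g\le u_g$ are automatic, and only (b) remains. For $(I,J)=(0,1)$ and $(1,0)$, condition (b) is the inequality in their Corollaries 1 and 2, respectively. For $I=J=1$, it consists of the last two inequalities in their Corollary 3. Their statement that there are no further testable conditions takes (a) as given.

## 4. Discussion

In the form (3.3), the result does not depend on there being exactly two groups. The proof applies to any finite observed partition of the survivors into groups of positive probability that are assumed to share the mean of $Y_t$. Under Assumption 2, the sharp bounds are then

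$$
\max_g E(L_t\mid G_g)\quad\text{and}\quad\min_g E(U_t\mid G_g).
$$

This covers several missing types that each satisfy Assumption 1. It also covers $\rho=0$ and $\rho=1$, for which we drop the empty group.

Sharpness is relative to Assumption 1 at time $t$ alone, and imposing it at other times can give more information. For instance, take $(I,J)=(1,0)$ with no deaths. Let $Y_{t-1}=Y_t\in\{0,1\}$, $R_{t-1}\in\{0,1\}$ and $R_t\in\{0,-1\}$ be determined by three independent fair coins. Theorem 1 gives the interval $[1/4,1]$. Imposing Assumption 1 at time $t-1$ as well identifies $\pi_{t-1}=1/2$, and monotonicity then forces $\pi_t\ge1/2$.

We have discussed identification only. For confidence intervals and the application to HIV prevalence in Malawi, see Jiang and Ding (2018).

## Supplementary material

### S1. Proof of Theorem 1

*The four terms.* Let $L$ and $U$ be as in (3.2). If $R_t=1$, then $L_t=U_t=Y_t$. If $R_t\in\{0,-1\}$, then splitting according to the time of the nearest observation on each side gives

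$$
L_t=\sum_{i=1}^I 1(A_i),\qquad U_t=1-\sum_{j=1}^J1(B_j).
$$

Averaging over $G_0$ and over $G_1$, where $\operatorname{pr}(G_1\mid S_t=1)=1-\rho$, gives (3.3).

*Validity.* By Assumption 2, $L_t\le Y_t\le U_t$ for survivors at time $t$. By (2.2), $E(Y_t\mid G_g)=\pi_t$. Hence $\ell_g\le\pi_t\le u_g$ for $g=0,1$, which is (3.1).

*Sharpness.* By Assumption 2, the observed outcomes of a unit are nondecreasing. While the unit is alive, $L$ lists these outcomes in order, with repetitions, after a possibly empty run of 0s. Likewise, $U$ lists them before a possibly empty run of 1s. So both paths are nondecreasing, and by (3.2) both agree with every observed outcome.

Let $p$ lie in the interval (3.1). For $g=0,1$ we have $\ell_g\le p\le u_g$, so we can choose $\lambda_g\in[0,1]$ with

$$
(1-\lambda_g)\ell_g+\lambda_g u_g=p.
$$

Draw the observed data from their given distribution. For a unit in $G_g$, toss an independent coin, and let its entire outcome path $Y'$ be $U$ with probability $\lambda_g$ and $L$ otherwise. For a unit dead at time $t$, let $Y'=L$.

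Whichever path is chosen, $(S,R,Y')$ has the same observed data and satisfies Assumption 2. By (3.3),

$$
E(Y'_t\mid G_g)=(1-\lambda_g)\ell_g+\lambda_g u_g=p\qquad(g=0,1).
$$

By (2.2), the new distribution satisfies Assumption 1, and its prevalence is $p$. ∎

### S2. Proof of Corollary 1

Under the two assumptions, (a) follows from Assumption 2 and (b) follows from (3.1).

Conversely, suppose that (a) and (b) hold. The derivation of (3.3) used neither assumption. Condition (a) gives $L_t\le U_t$ for survivors at time $t$, and hence $\ell_g\le u_g$ for $g=0,1$. Together with (b), this shows that the interval (3.1) contains some number $p$. The sharpness construction in Section S1 uses only (a) and the existence of such a $p$. It therefore yields a full-data distribution that satisfies both assumptions and has the given observed distribution. ∎
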